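\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PR}{\mathbb P}
\newcommand{\QR}{\mathbb Q}
\newcommand{\ER}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Dc}{\mathcal D}
\newcommand{\bw}{\bar w}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Large deviations and mixing time of vertex-weighted exponential random graphs with many Gaussian attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a vertex-weighted exponential random graph, the edges are determined by features of the vertices. We give each of $n$ vertices $d\to\infty$ Gaussian attributes, and join two vertices when the inner product of their attribute vectors passes a threshold, chosen so that the edge probability converges in $(0,1)$. The underlying graph is then the dense high-dimensional random geometric graph. We prove a large deviation principle for it in the cut metric whenever $d/n^2$ has a limit in $[0,\infty]$. For $d\ll n^2$ the speed is $n\sqrt d$ and the rate is half the trace of a positive semidefinite kernel. For $d\gg n^2$ the speed and rate are those of the Erd\H{o}s-R\'enyi graph. For $d$ of order $n^2$ a new rate function joins the two. We then compute the free energy of the edge-triangle model with non-negative parameters, and study its Glauber dynamics for $d\ll n^2$. When the limiting edge density of the underlying graph is at least $1/2$ and the threshold is smoothed to a probit function, the mixing time is $\Theta(n\log n)$ in a high temperature phase, $e^{\Theta(n\sqrt d)}$ in a low temperature phase, and $\Omega(n^2/\sqrt d)$ in a third, ordered phase. These phases cover all parameters outside two curves. The last two estimates also hold without smoothing.
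\end{abstract}

\maketitle

\section{Introduction}
Exponential random graphs describe a large network by tilting a reference measure with a few local statistics, such as the numbers of edges and triangles. In the standard model the reference is the Erd\H{o}s-R\'enyi graph. Its theory rests on the large deviation principle of Chatterjee and Varadhan \cite{CV}, from which Chatterjee and Diaconis \cite{CD} derived the free energy, and on the analysis of the Glauber dynamics by Bhamidi et al.\ \cite{BBS}. This model leaves no room for features of individual vertices. DeMuse, Easlick and Yin \cite{DEY} therefore moved the randomness to the vertices, giving each a weight $0$ or $1$. They found mixing in $\Theta(n\log n)$ steps at high temperature and $e^{\Omega(n)}$ steps at low temperature. See also DeMuse and Yin \cite{DY} and Samanta et al.\ \cite{SMZ}. Among the extensions proposed in \cite{DEY} are that people have diverse attributes, and that a tie forms when joint interest passes a threshold. The present work takes up both, with a growing number $d$ of attributes.

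There is a second reason to let $d$ grow. With one attribute, a macroscopic change of the graph has probability $e^{-\Theta(n)}$, while in the standard model it has probability $e^{-\Theta(n^2)}$. One would like to know how many attributes it takes to pass from one theory to the other, and what lies between. With Gaussian attributes the reference measure is a high-dimensional random geometric graph, as studied by Devroye et al.\ \cite{DGLU}. Bubeck et al.\ \cite{BDER} showed that the dense spherical version becomes Erd\H{o}s-R\'enyi in total variation at $d\asymp n^3$. Much less is known about rare events. Chatterjee and Harel \cite{CH} treat the edge count of a related model in fixed dimension. The closest work is that of Deka et al.\ \cite{DLW}, who showed that an excess of edges has probability $\exp(-\Theta(\min(n^2,n\sqrt d)))$, and whose lower bound biases one coordinate of every vertex. To our knowledge, neither a large deviation principle nor the constant in this exponent was known for $d\to\infty$.

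\subsection{The model}
A configuration is a matrix $X\in\RR^{n\times d}$ whose row $X_i$ lists the attributes of vertex $i$. Under $\PR$ the rows are independent with law $\nu=N(0,I_d)$. Throughout,
\[
d=d(n)\to\infty,\qquad \frac d{n^2}\to\gamma\in[0,\infty],\qquad
s=\begin{cases}n\sqrt d&\text{if }\gamma=0,\\ n^2&\text{if }\gamma>0.\end{cases}
\]
A \emph{link} is a fixed Borel function $w:\RR\to[0,1]$ that is continuous almost everywhere and not almost everywhere constant. The weighted graph $G=G(X)$ is given by
\[
G_{ij}=w\big(\langle X_i,X_j\rangle/\sqrt d\big)\quad(i\ne j),\qquad G_{ii}=0.
\]
With $\xi$ a standard normal variable, put $\bw(k)=\ER w(k+\xi)$ and $p=\bw(0)$. The function $\bw$ is smooth with bounded derivatives, and $\bw'>0$ if $w$ is non-decreasing. The main example is the \emph{threshold link} $w=\mathbf 1_{[\tau,\infty)}$. For it $G$ is a simple graph and $\bw(k)=\Phi(k-\tau)$, where $\Phi$ is the normal distribution function.

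A \emph{kernel} is a symmetric function $M\in L^2([0,1]^2)$, which we also view as an operator. Its cut norm is $\|M\|_\square=\sup_{S,S'}|\int_{S\times S'}M|$, and $\|M\|_\square\le\|M\|_\op\le\|M\|_2$. We write $\tr f(M)$ for the sum of $f$ over the eigenvalues, whereas $w(M)$ and $\bw(M)$ are taken pointwise. Symmetric $n\times n$ matrices are identified with step kernels. The symbols $\|X\|$ and $\|X\|_F$ denote the usual spectral and Frobenius norms of a matrix. A \emph{graphon} is a kernel with values in $[0,1]$. Graphons at cut distance $\delta_\square$ zero are identified. The resulting space is compact, and the edge density $\mathsf e(W)$ and the triangle density $\mathsf t(W)$ are Lipschitz on it. See Lov\'asz \cite{Lovasz}.

\begin{definition}
Take $\alpha_1,\alpha_2\ge0$, not both zero, and let $T(W)=\frac{\alpha_1}2\mathsf e(W)+\frac{\alpha_2}6\mathsf t(W)$. The Gibbs measure on configurations is
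\[
\pi(dX)=Z^{-1}\exp\big(sT(G(X))\big)\,\PR(dX).
\]
\end{definition}

A number $q\in[0,1]$ also denotes the constant graphon, so $T(q)=\frac{\alpha_1}2q+\frac{\alpha_2}6q^3$. Relative entropy is written $\Ent(\cdot\,|\,\cdot)$. Constants $c,C>0$ never depend on $n$ and may change from line to line.

\subsection{Mixing time}
We study the dynamics for $\gamma=0$. In one step of the Glauber dynamics, a uniformly chosen vertex $i$ redraws its attribute vector from its conditional law under $\pi$. This law is $\mu_{X,i}(dx)=Z_i^{-1}e^{h_i(x)}\nu(dx)$, where, with $z_j=\langle x,X_j\rangle/\sqrt d$,
\begin{equation}\label{field}
h_i(x)=\sqrt d\,\bigg(\frac{\alpha_1}n\sum_{j\ne i}w(z_j)+\frac{\alpha_2}{2n^2}\sum_{j,k\ne i}w(z_j)w(z_k)G_{jk}\bigg)\in[0,C\sqrt d].
\end{equation}
The transition kernel $P$ is reversible for $\pi$. The mixing time $\tmix$ is the least $t$ such that $\|P^t(X,\cdot)-\pi\|_{\rm TV}\le1/4$ for every $X$. See Levin et al.\ \cite{LPW} for background.

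\subsection{Overlap kernel and rate functions}
The role played by the magnetization in \cite{DEY} passes to a kernel. For $u\in L^2([0,1];\ell^2)$, define the \emph{overlap kernel} $K_u(x,y)=\langle u(x),u(y)\rangle$. These are exactly the positive semidefinite kernels of finite trace, and $\|K_u\|_2\le\tr K_u=\|u\|_2^2$. Set
\begin{equation}\label{I0}
I_0(W)=\inf\big\{\tfrac12\|u\|_2^2:\ \delta_\square(\bw(K_u),W)=0\big\}.
\end{equation}
For the threshold link this says that
\[
I_0(W)=\tfrac12\tr\big(\Phi^{-1}(W)-\Phi^{-1}(p)\big)
\]
if the kernel on the right is positive semidefinite with finite trace, and that $I_0(W)=\infty$ otherwise.

For $\gamma>0$ two costs compete. The first is spectral:
\[
\psi_\gamma(x)=\frac\gamma2\bigg(\frac x{\sqrt\gamma}-\log\Big(1+\frac x{\sqrt\gamma}\Big)\bigg),\qquad \psi_\infty(x)=\frac{x^2}4,
\]
with $\psi_\gamma(x)=\infty$ for $x\le-\sqrt\gamma$. The second is the cost of reshaping a normal variable without moving its mean:
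\begin{equation}\label{kappa}
\kappa(q,m)=\inf\Big\{\Ent(\mu\,|\,N(0,1)):\ \int z\,\mu(dz)=0,\ \int w(m+z)\,\mu(dz)=q\Big\}.
\end{equation}
Set
\begin{equation}\label{Ig}
I_\gamma(W)=\inf\Big\{\tr\psi_\gamma(M)+\frac12\int_{[0,1]^2}\kappa(W',M):\ M\text{ a kernel},\ \delta_\square(W',W)=0\Big\}.
\end{equation}

Our main result, Theorems \ref{sub} and \ref{crit}, is that \emph{for every link and every $\gamma\in[0,\infty]$, the graph $G$ satisfies under $\PR$ the large deviation principle with speed $s$ and rate function $I_\gamma$}. That is, $I_\gamma$ is lower semicontinuous, and for closed sets $F$ and open sets $O$ of graphons,
\[
\limsup\frac1s\log\PR(G\in F)\le-\inf_FI_\gamma,\qquad \liminf\frac1s\log\PR(G\in O)\ge-\inf_OI_\gamma .
\]
For the threshold link, the same holds with attributes uniform on a sphere (Corollary \ref{sphere}), and $I_\gamma$ is the Erd\H{o}s-R\'enyi rate function exactly when $\gamma=\infty$. So the critical dimension for large deviations is $n^2$, well below the critical dimension $n^3$ for total variation.

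\subsection{Phase classification}
Let $w$ be non-decreasing. In Section \ref{free} we reduce the free energy to a finite-dimensional problem for every $\gamma$. For $\gamma=0$ it is the maximum over $k\ge0$ of
\begin{equation}\label{phi}
\varphi(k)=T(\bw(k))-\frac k2,\qquad\text{and}\qquad \varphi'=\frac{\lambda-1}2,\quad\text{where }\lambda(k)=\big(\alpha_1+\alpha_2\bw(k)^2\big)\bw'(k).
\end{equation}
Call a link \emph{regular} if it is non-decreasing, $p\ge1/2$, and $\bw$ is concave on $[0,\infty)$. Call it \emph{smooth} if it is $C^2$ with $w'$ and $w''$ bounded. For $\tau\le0$ the threshold link is regular, and the probit link $\Phi((z-\tau)/\sigma)$ is regular and smooth for every $\sigma>0$. For $\gamma=0$ and a regular link we distinguish three phases, with suprema taken over $k\ge0$.
\begin{itemize}
\item In the \emph{high temperature phase}, $\sup\lambda<1$. If the link is also smooth, then $\tmix=\Theta(n\log n)$ (Theorem \ref{fastthm}).
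\item In the \emph{low temperature phase}, $\lambda(0)<1<\sup\lambda$. Then $\tmix=e^{\Theta(n\sqrt d)}$ (Theorem \ref{slowthm}).
\item In the \emph{ordered phase}, $\lambda(0)>1$. The attribute vectors align along a random direction, and $\tmix=\Omega(n^2/\sqrt d)$ (Theorem \ref{orderthm}).
\end{itemize}
For a smooth regular link and $d\ll n^2/\log^2n$, it follows that away from the curves $\lambda(0)=1$ and $\sup\lambda=1$, the chain mixes in $O(n\log n)$ steps if and only if $\sup\lambda<1$. All three phases occur. For instance, with a probit link, $\tau=0$ and $\alpha_2>0$ we have $\lambda'(0)>0$, so scaling $(\alpha_1,\alpha_2)$ passes through each of them. We do not determine the order of $\tmix$ in the ordered phase or on the two curves.

Sections \ref{below} and \ref{above} prove the large deviation principle. Section \ref{burn} controls an initial burn-in period by entropy dissipation. Sections \ref{fast} and \ref{slow} give the mixing bounds.

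\section{Large deviations below the critical dimension}\label{below}
Here we treat $\gamma=0$. We write a configuration as a typical one plus a displacement, and show that the graph sees only the overlap kernel of the displacement. Deriving Gaussian large deviations from isoperimetry in this way is classical; see Ledoux \cite{Ledoux}.

We begin with a compactness statement, in the spirit of Szegedy \cite{Szegedy}, that will be used for every $\gamma$. Expand a kernel as $M_j=\sum_\ell m_{j\ell}f_{j\ell}\otimes f_{j\ell}$, with orthonormal $f_{j\ell}$ and $|m_{j1}|\ge|m_{j2}|\ge\cdots$. Let $M_j^r$ be the sum of the first $r$ terms. To \emph{relabel} a pair $(W_j,M_j)$ is to replace the eigenfunctions of both kernels by functions with the same joint law. This preserves the spectra, the integrals of functions of $(W_j,M_j)$, and the class of the graphon $W_j$.

\begin{lemma}\label{compact}
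Let $W_j$ be graphons and let $M_j$ be kernels bounded in $L^2$. After passing to a subsequence and relabeling, the following hold.

\noindent(1) $m_{j\ell}\to m_\ell$ and $f_{j\ell}\to f_\ell$ a.e. The map $a\mapsto\sum a_\ell f_\ell$ from $\ell^2$ to $L^2$ has norm at most $1$. The partial sums $M^r$ of $M=\sum m_\ell f_\ell\otimes f_\ell$ converge in $L^2$. Moreover $M_j^r\to M^r$ in $L^1$, $\|M_j-M_j^r\|_\op\le C/\sqrt r$, and both $M_j$ and $W_j$ converge in cut norm.

\noindent(2) If $M_j=K_{u_j}$ with $\|u_j\|_2$ bounded, we may take $u_j=(\sqrt{m_{j\ell}}f_{j\ell})_\ell$. Then $u=(\sqrt{m_\ell}f_\ell)_\ell$ satisfies $\|u\|_2\le\liminf\|u_j\|_2$, and $K_{u_j}\to K_u$ in $L^1$.
\end{lemma}

\begin{proof}
Every eigenfunction has second moment $1$, so the joint laws of the eigenfunctions are tight in the product topology. Skorokhod's theorem and a diagonal argument give the convergence of eigenfunctions and eigenvalues. The norm bound follows from Fatou's lemma, and it implies that $M^r$ converges in $L^2$, since $\sum m_\ell^2<\infty$. A sequence that is bounded in $L^2$ and converges a.e.\ converges in $L^1$, so $M_j^r\to M^r$ in $L^1$. Also $|m_{jr}|\le C/\sqrt r$, which gives the operator bound and hence convergence in cut norm. The same argument applies to $W_j$. In case (2), $m_{jr}\le C/r$ and $\sum_\ell m_{j\ell}\le C$. So $\|M_j-M_j^r\|_2\le C/\sqrt r$, and the convergence holds in $L^1$.
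\end{proof}

Since $\bw$ is Lipschitz, part (2) shows that $I_0$ is lower semicontinuous.

A matrix $U\in\RR^{n\times d}$ with rows $u_i$ defines a step function $u\in L^2([0,1];\ell^2)$. If $X=Y+d^{1/4}U$ and $\gamma=0$, then $\|X-Y\|_F^2=s\|u\|_2^2$.

\begin{lemma}\label{typical}
Let $\gamma=0$ and fix $L,\eta>0$. There are closed sets $\Tc_n$ with $\PR(\Tc_n)\to1$ such that, for large $n$, every $Y\in\Tc_n$ satisfies
\begin{equation}\label{Y}
\|Y\|^2\le8(n+d)=o(s),\qquad \frac1n\sum_i\big(|Y_i|/\sqrt d-1\big)^2\le d^{-1/2},
\end{equation}
and
\[
\big\|G(Y+d^{1/4}U)-\bw(K_u)\big\|_\square\le\eta\qquad\text{whenever }\|u\|_2^2\le L.
\]
\end{lemma}

\begin{proof}
The bounds (\ref{Y}) hold with probability tending to $1$, by the standard estimate for the norm of a Gaussian matrix and by Markov's inequality. Let $B=YY^\top/\sqrt d$. For bounded Lipschitz $f$, with $f(B)$ taken entrywise,
\begin{equation}\label{quasi}
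\|f(B)-\ER f(\xi)\|_\square\to0\quad\text{in probability.}
\end{equation}
Indeed, the fourth power of this norm is at most the $4$-cycle density of $f(B)-\ER f(\xi)$. The mean of that density tends to $0$, because $(B_{12},B_{23},B_{34},B_{41})$ converges to four independent standard normals.

Suppose first that $w$ is Lipschitz. The diagonal has area $1/n$ and may be ignored. For $X=Y+d^{1/4}U$ we have
\[
XX^\top/\sqrt d=B+K_u+E,\qquad E=d^{-1/4}(YU^\top+UY^\top),\qquad \|E\|_2\le2\|Y\|\sqrt{L/s}=o(1).
\]
Fix $\delta>0$. We claim that $K_u$ is within $\delta$ in $L^1$ of a kernel $K'$ that is constant on the blocks of a partition of the vertices into at most $N$ parts and takes values in a finite set $\mathcal Q$, where $N$ and $\mathcal Q$ depend only on $L$ and $\delta$. To see this, project $u$ onto its top $r$ principal directions, which changes $K_u$ by at most $L/\sqrt r$. Next replace by $0$ every $u_i$ with $|u_i|>R$, which costs at most $2L^{3/2}/R$. Finally round to a fine net of the ball of radius $R$ in $\RR^r$. Treating each block separately, we obtain
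\[
\|G(X)-\bw(K_u)\|_\square\le C\delta+o(1)+N^2\max_{q\in\mathcal Q}\|w(B+q)-\bw(q)\|_\square .
\]
Take $\delta$ small, and define $\Tc_n$ by (\ref{Y}) and by requiring the last term to be at most $\eta/2$. By (\ref{quasi}) this set has the required properties.

For a general link there are Lipschitz functions $0\le w_-\le w\le w_+\le1$ with $\bw_+-\bw_-\le\delta$ on $[-R,R]$. This follows from the a.e.\ continuity of $w$ and Dini's theorem. The graph $G$ lies between the graphs built from $w_-$ and $w_+$, and $\|\bw_+(K_u)-\bw_-(K_u)\|_1\le\delta+L^2/R^2$. So the Lipschitz case, applied to $w_\pm$, finishes the proof.
\end{proof}

Once $\PR(\Tc_n)\ge1/2$, the Gaussian isoperimetric inequality \cite{Ledoux} gives, for the Frobenius distance,
\begin{equation}\label{iso}
\PR\big(\dist(X,\Tc_n)^2>rs\big)\le e^{-rs/2}\qquad(r>0).
\end{equation}

\begin{theorem}\label{sub}
Let $d\to\infty$ and $d/n^2\to0$. For every link, $G$ satisfies the large deviation principle with speed $n\sqrt d$ and rate function $I_0$.
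\end{theorem}

\begin{proof}
Let $F$ be closed and $0<r<\inf_FI_0$. The compact set $\{I_0\le r\}$ is at distance greater than some $\eta>0$ from $F$. Apply Lemma \ref{typical} with $L=2r$. If $\dist(X,\Tc_n)^2\le2rs$, then $G$ is within $\eta$ of $\{I_0\le r\}$, so $G\notin F$. By (\ref{iso}), $\PR(G\in F)\le e^{-rs}$.

Let $O$ be open and $\bw(K_v)\in O$. Obtain $u$ from $v$ by averaging over $n$ equal intervals and keeping the first $d$ coordinates. Then $\|u\|_2\le\|v\|_2$ and $u\to v$ in $L^2$. Put $D=d^{1/4}U$. By Lemma \ref{typical} with $\eta$ small, $G(X)\in O$ for all $X\in\Tc_n+D$ when $n$ is large. Since $\langle Y,D\rangle\le2\|D\|_F$ with probability at least $3/4$ for $Y\sim\PR$,
\[
\PR(\Tc_n+D)=\ER\big[\mathbf 1_{\Tc_n}(Y)e^{-\langle Y,D\rangle-\|D\|_F^2/2}\big]\ge\tfrac12e^{-2\|D\|_F-\|D\|_F^2/2}\ge e^{-s\|v\|_2^2/2-o(s)}.\qedhere
\]
\end{proof}

\section{Large deviations at and above the critical dimension}\label{above}
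Now let $\gamma>0$. We compare the Gram matrix with a Wigner matrix through their densities, as was done for total variation by Bubeck et al.\ \cite{BDER} and Jiang and Li \cite{JL}. On our scale the ratio of the densities depends only on the eigenvalues of order $n$. For matrices with independent entries, such eigenvalues were studied with graph limits by Chatterjee and Varadhan \cite{CV2}.

Let $\Lambda_m(a,b)=\log\ER\exp(aw(m+\xi)+b\xi)$, and let $\Lambda^*$ be the Legendre transform of $\Lambda_0$. The vector $(w(\xi),\xi)$ has all exponential moments. Hence $\Lambda^*(q,m)$ is the minimum of $\Ent(\mu\,|\,N(0,1))$ over laws with $\int w\,d\mu=q$ and mean $m$ \cite{DV}. Shifting $\mu$, and using $\Lambda_0(a,b+m)=m^2/2+bm+\Lambda_m(a,b)$, we get
\begin{equation}\label{dual}
\kappa(q,m)=\Lambda^*(q,m)-\frac{m^2}2=\sup_{a,b}\{aq-\Lambda_m(a,b)\}.
\end{equation}
With $\chi(x)=\psi_\gamma(x)-x^2/4$, the cost in (\ref{Ig}) therefore has two forms:
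\begin{equation}\label{cost}
\mathcal C(W,M)=\tr\psi_\gamma(M)+\frac12\int\kappa(W,M)=\tr\chi(M)+\frac12\int\Lambda^*(W,M).
\end{equation}

\begin{lemma}\label{lsc}
For $\gamma\in(0,\infty]$, the function $I_\gamma$ is lower semicontinuous.
\end{lemma}

\begin{proof}
Suppose that $\mathcal C(W_j,M_j)\le L$ and that $W_j$ converges in cut distance. As $\kappa\ge0$, the $M_j$ are bounded in $L^2$. Apply Lemma \ref{compact} and call the limits $W$ and $M$. It suffices to show that $\mathcal C(W,M)\le L$.

Shift an optimal law in (\ref{kappa}) by $m_2$ and apply the Gibbs variational inequality. This gives, for all $a$ and $b$,
\[
\kappa(q,m_1+m_2)+\tfrac12m_2^2\ge aq+bm_2-\Lambda_{m_1}(a,b).
\]
We use this with $m_1=M_j^r$, $m_2=M_j-M_j^r$, and step functions $a,b$ on $[0,1]^2$. Since $\chi(x)=O(|x|^3)$ near $0$, for large $r$ we obtain
\[
L\ge\sum_{\ell\le r}\psi_\gamma(m_{j\ell})+\frac12\int\Big(aW_j+b(M_j-M_j^r)-\Lambda_{M_j^r}(a,b)\Big)-\frac C{\sqrt r}.
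\]
The integral of $b(M_j-M_j^r)$ is $O(1/\sqrt r)$, and $\Lambda_m(a,b)$ is bounded and continuous in $m$. Let $j\to\infty$ and then $r\to\infty$ to get
\[
L\ge\sum_\ell\psi_\gamma(m_\ell)+\frac12\int\big(aW-\Lambda_M(a,b)\big).
\]
By (\ref{dual}) and monotone convergence, the supremum of the last integral over step functions is $\int\kappa(W,M)$. If $e_k$ are orthonormal eigenfunctions of $M$, its eigenvalues are $\sum_\ell\langle e_k,f_\ell\rangle^2m_\ell$. The coefficients $\langle e_k,f_\ell\rangle^2$ have row and column sums at most $1$, by Lemma \ref{compact}(1). As $\psi_\gamma$ is convex, non-negative and zero at $0$, it follows that $\tr\psi_\gamma(M)\le\sum_\ell\psi_\gamma(m_\ell)$.
\end{proof}

Put $d'=d-n-1$ and $A=(XX^\top-d'I)/\sqrt d$, so that $G_{ij}=w(A_{ij})$ for $i\ne j$. Let $\QR$ be the law of a symmetric matrix with independent centered normal entries, of variance $1$ above the diagonal and $2$ on it. Call a family of kernels \emph{confined} if it is bounded in $L^2$ and its spectra lie in one compact subinterval of $(-\sqrt\gamma,\infty)$.

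\begin{lemma}\label{density}
(1) Uniformly over any confined family, the law of $A$ has density
\[
\exp\big(-n^2\tr\chi(A)+o(n^2)\big)
\]
with respect to $\QR$.

\noindent(2) For each $L$ there is a confined family that contains $A$ outside an event of probability $e^{-Ln^2}$, for all large $n$.

\noindent(3) On a confined family, $\tr\chi$ is uniformly continuous in the operator norm.
\end{lemma}

\begin{proof}
Let $\psi(x)=x-\log(1+x)$, $b=d'/\sqrt d$ and $N=n(n+1)/2$. The Wishart matrix $S=XX^\top$ has density proportional to $(\det S)^{d'/2}e^{-\tr S/2}$. So $A$ has density proportional to $\exp(-\frac{d'}2\sum_i\psi(a_i/b))$, where $a_i$ are its eigenvalues as a matrix. For real $m\ge cn^2$, the multivariate gamma integral and Stirling's formula give, writing $\pi$ here for the usual constant,
\begin{align}
\int e^{-\frac m2\sum_i\psi(a_i/b)}\,dA&=b^Ne^{nm/2}\Big(\frac m2\Big)^{-nm/2-N}\pi^{n(n-1)/4}\prod_{j=1}^n\Gamma\Big(\frac{m+j+1}2\Big)\notag\\
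&=(b^2/m)^{N/2}(2\pi)^{n^2/4}e^{O(n)}.\label{norm}
\end{align}
For $m=d'$ this equals $(2\pi)^{n^2/4}e^{O(n)}$, as does the normalizing constant of $\QR$.

In terms of the kernel $A$, the exponent is $-n^2\tr\psi^{(n)}(A)$, where $\psi^{(n)}(x)=\frac{d'}{2n^2}\psi(nx/b)$. For $\QR$ it is $-n^2\|A\|_2^2/4$. Since $\psi^{(n)}(x)/x^2\to\psi_\gamma(x)/x^2$ locally uniformly on $(-\sqrt\gamma,\infty)$, part (1) follows.

Comparing (\ref{norm}) for $m=d'/2$ and $m=d'$ gives $\ER\exp(\frac12n^2\tr\psi^{(n)}(A))\le e^{n^2}$. Hence $\tr\psi^{(n)}(A)\le2L+2$ outside an event of probability $e^{-Ln^2}$. This bound confines $A$, because $\psi^{(n)}$ is convex and $\psi_\gamma$ tends to infinity at both ends of its domain.

For (3), approximate the continuous function $\chi(x)/x^3$ uniformly by polynomials. Then use $|\tr M^j-\tr M'^j|\le jC^{j-1}\|M-M'\|_\op$, which holds for operator powers $j\ge3$ when $\|M\|_2,\|M'\|_2\le C$.
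\end{proof}

\begin{theorem}\label{crit}
Let $d/n^2\to\gamma\in(0,\infty]$. For every link, $G$ satisfies the large deviation principle with speed $n^2$ and rate function $I_\gamma$.
\end{theorem}

\begin{proof}
We start with the upper bound. Fix a closed set $F$, a large $L$ and a small $\delta$. By Lemma \ref{density}(2) we may restrict $A$ to a confined family. Constants below may depend on $L$ but not on $\delta$.

The kernels $A$ and $G$ have at most $C/\delta^2$ eigenvalues larger than $\delta$ in modulus. For each corresponding unit eigenvector in $\RR^n$, group the vertices by the sign of the entry and by its modulus up to a factor $1+\delta$, putting all entries of modulus below $1/n$ in one group. The common refinement has polylogarithmically many parts. Split it further into at most $2\sqrt n$ parts, each of size at most $\sqrt n$. Let $\Pi$ be the orthogonal projection that averages over these parts. It moves each of the chosen eigenvectors by at most $2\delta$, so
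\begin{equation}\label{part}
\|A-\Pi A\Pi\|_\op+\|G-\Pi G\Pi\|_\op\le C\delta .
\end{equation}

A \emph{type} consists of such a partition and the following data. For each block between two distinct parts, we record a closed grid square of side $1/n$ containing the block average of $(G,A)$. For each diagonal block, we record a closed grid interval of length $1/n$ containing the block average of $A$. All averages are $O(n)$, so there are $e^{O(n\log n)}$ types. To a type we attach step kernels $(W,M)$. On an off-diagonal block, $(W,M)$ is a minimizer of $\Lambda^*$ over the square. On a diagonal block, $M$ is the point of the interval nearest $0$ and $W=\bw(M)$, so that $\Lambda^*(W,M)=M^2/2$.

Under $\QR$ the blocks are independent. The average of $N$ independent copies of $(w(\xi),\xi)$ lies in a compact convex set with probability at most $\exp(-N\min\Lambda^*)$, the minimum being over that set. This is Chernoff's bound combined with the minimax theorem. The average of $A$ over a diagonal block of side $N$ is $N(0,2/N^2)$. Therefore
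\[
\QR(\text{the averages agree with the type})\le\exp\Big(-\frac{n^2}2\int\Lambda^*(W,M)\Big).
\]
Types for which this bound is zero may be discarded. If $A$ has the given type and satisfies (\ref{part}), then $\|A-M\|_\op\le C\delta$ and $\|G-W\|_\square\le C\delta$ for large $n$, since the diagonal blocks have area at most $n^{-1/2}$. The kernels $M$ are confined, being within $1/n$ of compressions of $A$. By Lemma \ref{density} and (\ref{cost}), the $\PR$-probability of this event is at most
\[
\exp\big(-n^2(\mathcal C(W,M)-\omega(\delta)-o(1))\big),
\]
where $\omega(\delta)\to0$ as $\delta\to0$. Summing over types,
\[
\limsup\frac1{n^2}\log\PR(G\in F)\le-\min\Big(L,\ \inf_{\delta_\square(W,F)\le C\delta}I_\gamma(W)-\omega(\delta)\Big).
\]
Let $\delta\to0$, using Lemma \ref{lsc} and compactness, and then let $L\to\infty$.

For the lower bound, let $O$ be open, $W\in O$ and $\mathcal C(W,M)<\infty$. Average $(W,M)$ over a fine dyadic grid, and then mix it with $(p,0)$, giving the latter a small weight. By convexity $\int\Lambda^*$ does not increase. By Lemma \ref{density}(3), $\tr\chi(M)$ changes arbitrarily little. The law of $(w(\xi),\xi)$ is not supported on a line, so its mean $(p,0)$ is interior to its convex support. We may thus assume that $(W,M)$ is a step function with values in this interior. Each value is then $\nabla\Lambda_0(a,b)$ for some $(a,b)$. The law proportional to $e^{aw(z)+bz-z^2/2}dz$ gives $(w(z),z)$ that mean, and its entropy relative to $N(0,1)$ is the corresponding value of $\Lambda^*$.

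Let $\QR'$ draw the entries above the diagonal independently from these laws, and the diagonal as under $\QR$. Fix $\eta>0$. With $\QR'$-probability tending to $1$,
\[
\|A\|_2\le C,\qquad\|A-M\|_\op+\|G-W\|_\op\le\eta,\qquad \log\frac{d\QR'}{d\QR}\le\frac{n^2}2\int\Lambda^*(W,M)+\eta n^2 .
\]
The first and third bounds follow from Chebyshev's inequality. The second holds because a centered kernel with independent entries and bounded fourth moments has expected $4$-cycle density $O(1/n)$. For small $\eta$ this event is confined and implies $G\in O$. Changing measure twice and using Lemma \ref{density}, we find $\liminf n^{-2}\log\PR(G\in O)\ge-\mathcal C(W,M)$.
\end{proof}

When $\gamma=\infty$ we have $\chi=0$, and we may minimize over $M$ pointwise in (\ref{cost}). This leaves the Cram\'er transform of $w(\xi)$. For the threshold link,
\[
I_\infty(W)=\frac12\int\Big(W\log\frac Wp+(1-W)\log\frac{1-W}{1-p}\Big),
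\]
which is the rate function of \cite{CV}. At a constant $q\in(p,1)$ the minimizing $M$ is a positive constant, on which $\chi<0$ for finite $\gamma$. So $I_\gamma(q)<I_\infty(q)$ whenever $0<\gamma<\infty$.

\begin{corollary}\label{sphere}
For the threshold link, Theorems \ref{sub} and \ref{crit} remain true when the $X_i$ are independent and uniform on the sphere of radius $\sqrt d$.
\end{corollary}

\begin{proof}
Couple the two models by normalizing the Gaussian rows. The probability that more than $\eta n$ rows have $\big||X_i|/\sqrt d-1\big|>\eta$ is at most $4^ne^{-c\eta^3nd}$, and $nd/s\to\infty$. On pairs of other rows, the two graphs differ only if $\langle X_i,X_j\rangle/\sqrt d$ lies in an interval $J$ around $\tau$ of length $|J|=6\eta(|\tau|+1)$. Apply the theorems to the link $\mathbf 1_J$. For this link $\bw\le|J|$, and (\ref{dual}) gives $\kappa(q,m)\ge q\log(1/|J|)-\log2$. So for each $\varepsilon>0$, the rate of the event that its edge density is at least $\varepsilon$ tends to infinity as $\eta\to0$. The two graphs are therefore exponentially equivalent and obey the same principle \cite[Theorem 4.2.13]{DZ}.
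\end{proof}

\section{Free energy and upper tails}\label{free}
By Varadhan's lemma \cite{DZ}, $s^{-1}\log Z\to\sup(T-I_\gamma)$. Moreover, under $\pi$ the graph lies in any fixed neighborhood of the set of maximizers with probability $1-e^{-\Omega(s)}$. We now solve this variational problem. H\"older's inequality is used as in \cite{CD}.

\begin{theorem}\label{freethm}
Let $w$ be non-decreasing. If $\gamma=0$, then $s^{-1}\log Z\to\max_{k\ge0}\varphi(k)$, and the maximizers of $T-I_0$ are the constants $\bw(k)$ with $k$ a maximizer of $\varphi$. If $\gamma>0$, then
\[
\frac1{n^2}\log Z\to\sup_{q\in[0,1],\ m\ge0}\Big(T(q)-\psi_\gamma(m)-\frac12\kappa(q,m)\Big).
\]
\end{theorem}

\begin{proof}
Constant kernels give the lower bounds. By H\"older's inequality, $T(W)\le\int T(W(x,y))\,dx\,dy$.

Let $\gamma=0$. Since $\bw$ is increasing and $\int|K_u|\le\|u\|_2^2$,
\[
T(\bw(K_u))-\tfrac12\|u\|_2^2\le\int\varphi(|K_u|)\le\max\varphi .
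\]
Equality forces $K_u\ge0$ and $|\int u|^2=\int K_u=\|u\|_2^2$, so that $u$ is constant.

Let $\gamma>0$. We have $\psi_\gamma(x)\ge\psi_\gamma(|x|)$. The function $y\mapsto\psi_\gamma(\sqrt y)$ is concave and vanishes at $0$, so it is subadditive. Hence
\[
\tr\psi_\gamma(M)\ge\psi_\gamma(\|M\|_2)\ge\int\psi_\gamma(|M(x,y)|)\,dx\,dy .
\]
It remains to maximize $T(q)-\psi_\gamma(|m|)-\kappa(q,m)/2$ pointwise. Replacing $m$ by $|m|$ while keeping the law $\mu$ in (\ref{kappa}) can only increase $q$, so we may take $m\ge0$.
\end{proof}

In particular, for $\gamma=0$ and $\sup\lambda<1$ the graph converges to the constant $p$, just as it does under $\PR$. Small parameters have no macroscopic effect, in contrast with both the standard model and the model of \cite{DEY}.

The next result compares densities with a norm, following Lubetzky and Zhao \cite{LZ}.

\begin{corollary}\label{tail}
Let $\gamma=0$ and let $w$ be regular. For every $k\ge0$,
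\[
\frac1s\log\PR\big(T(G)\ge T(\bw(k))\big)\to-\frac k2 .
\]
In particular, for the threshold link with $1/2\le p<q<1$, both $\PR(\mathsf e(G)\ge q)$ and $\PR(\mathsf t(G)\ge q^3)$ equal
\[
\exp\Big(-\Big(\frac{\Phi^{-1}(q)-\Phi^{-1}(p)}2+o(1)\Big)n\sqrt d\Big).
\]
\end{corollary}

\begin{proof}
The derivative of $y\mapsto\bw(\sqrt y)^2$ is $\bw'(\sqrt y)\cdot\bw(\sqrt y)/\sqrt y$, a product of positive non-increasing functions. By Jensen's inequality,
\[
\|\bw(K_u)\|_2\le\bw(\|K_u\|_2)\le\bw(\|u\|_2^2).
\]
Also $\mathsf e(W)\le\|W\|_2$ and $\mathsf t(W)\le\|W\|_2^3$. So $T(\bw(K_u))\ge T(\bw(k))$ forces $\|u\|_2^2\ge k$. Theorem \ref{sub} gives the upper bound, and the constants $\bw(k')$ with $k'\downarrow k$ give the lower bound.
\end{proof}

\section{Burn-in period}\label{burn}
From now on $\gamma=0$, so $s=n\sqrt d$. In this section and the next, $w$ is smooth and regular and $\sup\lambda<1$. As in \cite{BBS} and \cite{DEY}, we first run the chain until it reaches a region where it contracts. There is no scalar chain to follow here, so we track relative entropy instead.

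We use two standard inequalities \cite{BGL}, \cite{Talagrand}. If $\mu'$ has density $e^{-V}$ with $\nabla^2V\succeq cI$, then for every function $f$ and every probability measure $\mu$,
\begin{equation}\label{LSI}
\Var_{\mu'}f\le\frac1c\int|\nabla f|^2d\mu',\qquad c\,\mathsf W_2(\mu,\mu')^2\le2\Ent(\mu|\mu')\le\frac1c\int\Big|\nabla\log\frac{d\mu}{d\mu'}\Big|^2d\mu .
\end{equation}
Here $\mathsf W_2$ is the quadratic Wasserstein distance. Write $\sigma_j=|X_j|/\sqrt d$. Suppose that $\|X\|^2=O(s)$, that $y\sim\nu$, and that $z=Xy/\sqrt d+b$ with $b\in\RR^n$ fixed. Then $z_j\sim N(b_j,\sigma_j^2)$, and by (\ref{LSI}),
\begin{equation}\label{decor}
\begin{gathered}
\ER w(z_j)=\bw(b_j)+O(|\sigma_j-1|),\qquad \ER w'(z_j)=\bw'(b_j)+O(|\sigma_j-1|),\\
\Var\Big(\frac1n\sum_kG_{jk}w(z_k)\Big)\le\frac{C\|X\|^2}{nd}=o(1).
\end{gathered}
\end{equation}

For $u\in L^2([0,1];\ell^2)$ and $v\in\ell^2$, define
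\[
g_u(v)=\alpha_1\int\bw(\langle v,u(x)\rangle)\,dx+\frac{\alpha_2}2\iint\bw(\langle v,u(x)\rangle)\,\bw(\langle v,u(y)\rangle)\,\bw(K_u(x,y))\,dx\,dy-\frac{|v|^2}2 .
\]
This is the net gain of a single vertex that takes the displacement $v$. Let $R(u)=\sup_vg_u(v)-\int g_u(u(x))\,dx\ge0$. The supremum may be restricted to the closed span of the values of $u$, so $R$ depends only on $K_u$. Note that
\begin{equation}\label{avg}
\int g_u(u(x))\,dx=\alpha_1\mathsf e(\bw(K_u))+\frac{\alpha_2}2\mathsf t(\bw(K_u))-\frac12\|u\|_2^2 .
\end{equation}

\begin{lemma}\label{regret}
For every $\eta>0$ there is $C_\eta$ such that $\|u\|_2^2\le\eta+C_\eta R(u)$ for all $u$.
\end{lemma}

\begin{proof}
Suppose first that $R(u)=0$. Then $u(x)$ maximizes $g_u$ for a.e.\ $x$. Comparison with $v=0$ shows that $k=\operatorname{ess\,sup}|u|^2$ is finite. Write $K=K_u$ and differentiate $\theta\mapsto g_u(\theta u(x))$ at $\theta=1$:
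\begin{align*}
|u(x)|^2&=\int K(x,y)\bw'(K(x,y))\Big(\alpha_1+\alpha_2\int\bw(K(x,z))\bw(K(y,z))\,dz\Big)dy\\
&\le\big(\alpha_1+\alpha_2\bw(k)^2\big)\max_{0\le j\le k}j\bw'(j).
\end{align*}
By regularity, $2j\bw'(j)\le2(\bw(j)-p)\le\bw(j)$ for $j\ge0$. So $\bw(j)^2/j$ is non-increasing, and $j(\alpha_1+\alpha_2\bw(k)^2)\le k(\alpha_1+\alpha_2\bw(j)^2)$ for $0\le j\le k$. Hence $k\le k\sup\lambda$, and $u=0$.

By (\ref{avg}), $R(u)\ge\frac12\|u\|_2^2-C$. It therefore suffices to show that $R(u_j)\to0$ implies $\|u_j\|_2\to0$. Pass to a subsequence as in Lemma \ref{compact}(2), along which $\|u_j\|_2$ also converges. For finitely supported $v$ we have $g_{u_j}(v)\to g_u(v)$, and such $v$ are dense. With (\ref{avg}) this gives
\[
0\ge R(u)+\tfrac12\big(\lim\|u_j\|_2^2-\|u\|_2^2\big).
\]
Both terms are non-negative. So $u=0$ and $\|u_j\|_2\to0$.
\end{proof}

For a law $Q$ on configurations, let $Q_{X,i}$ be the conditional law of row $i$ given the other rows, and put
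\[
\Dc(Q)=\sum_i\ER_Q\Ent(Q_{X,i}\,|\,\mu_{X,i}).
\]
By the chain rule and convexity,
\begin{equation}\label{diss}
\Ent(QP\,|\,\pi)\le\Ent(Q|\pi)-\Dc(Q)/n .
\end{equation}

\begin{lemma}\label{stall}
If $Q=Q_n$ satisfies $\Ent(Q|\PR)=O(s)$ and $\Dc(Q)=o(s)$, then $\Ent(Q|\pi)=o(s)$.
\end{lemma}

\begin{proof}
Tensorization of entropy gives $\sum_i\ER_Q\Ent(Q_{X,i}|\nu)\ge\Ent(Q|\PR)$. Therefore
\begin{equation}\label{han}
\Dc(Q)\ge\Ent(Q|\PR)-\ER_Q\sum_ih_i(X_i)+\ER_Q\sum_i\log Z_i .
\end{equation}
By (\ref{LSI}) we can couple $X\sim Q$ with $Y\sim\PR$ so that $X=Y+d^{1/4}U$ and
\begin{equation}\label{T2}
\tfrac12\ER\|u\|_2^2\le\Ent(Q|\PR)/s=O(1).
\end{equation}
In particular $\|u\|_2$ is tight. By Lemma \ref{typical}, in probability,
\[
\|G-\bw(K_u)\|_\square\to0,\qquad\frac{\|Y\|^2}s\to0,\qquad\frac1n\sum_j(\sigma_j-1)^2\to0,
\]
and $\|X\|^2/s$ is tight. All error terms below are bounded and tend to $0$ in probability, hence also in mean.

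First, by (\ref{field}) and (\ref{avg}),
\[
\fr\sum_ih_i(X_i)\Big/s=\alpha_1\mathsf e(G)+\frac{\alpha_2}2\mathsf t(G)=\int g_u(u(x))\,dx+\frac12\|u\|_2^2+o(1).
\]
Second, let $v\in\RR^d$ maximize $g_u$, so that $|v|\le C$. The Gibbs variational inequality with the test law $N(d^{1/4}v,I_d)$ gives
\[
\log Z_i\ge\int h_i(y+d^{1/4}v)\,\nu(dy)-\tfrac12\sqrt d\,|v|^2 .
\]
At the point $y+d^{1/4}v$ we have $z=Xy/\sqrt d+Uv+d^{-1/4}Yv$. The last vector has squared length $o(n)$. By (\ref{decor}), we may therefore replace each $w(z_j)$ in (\ref{field}) by $\bw(\langle v,u_j\rangle)$, at a cost $o(\sqrt d)$ in the integral. We may then replace $G$ by $\bw(K_u)$, using the cut norm. So $\log Z_i\ge\sqrt d\,(\sup g_u-o(1))$, uniformly in $i$.

Substituting both estimates in (\ref{han}),
\[
\frac{\Dc(Q)}s\ge\Big(\frac{\Ent(Q|\PR)}s-\frac12\ER\|u\|_2^2\Big)+\ER R(u)-o(1).
\]
The two terms on the right are non-negative, the first by (\ref{T2}), so both tend to $0$. Lemma \ref{regret} gives $\ER\|u\|_2^2\to0$. Hence $\Ent(Q|\PR)=o(s)$, and $G\to p$ in probability under $Q$. By Theorem \ref{freethm}, $\log Z=sT(p)+o(s)$. Thus $\Ent(Q|\pi)=\Ent(Q|\PR)-s\,\ER_QT(G)+\log Z=o(s)$.
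\end{proof}

\begin{theorem}\label{burnthm}
Let $\gamma=0$, let $w$ be smooth and regular, and suppose $\sup\lambda<1$. Put $t_1=\lceil2n\log n\rceil$. Uniformly in the starting configuration, the law of the chain at time $2t_1$ is within total variation distance $1/n$ of a law $Q$ with $\Ent(Q|\pi)=o(s)$.
\end{theorem}

\begin{proof}
With probability at least $1-1/n$, every vertex is selected by time $t_1$. Let $Q_0$ be the law at time $t_1$ conditioned on this event. Fix the sequence of selected vertices, and list the rows in the order of their last updates. By (\ref{field}), each has conditional density at most $e^{C\sqrt d}$ with respect to $\nu$, given the past. So $dQ_0/d\PR\le e^{Cs}$ and $\Ent(Q_0|\pi)\le Cs$.

By (\ref{diss}), some $t<t_1$ has $\Dc(Q_0P^t)\le Cs/\log n$. Also $\Ent(Q_0P^t|\PR)\le\Ent(Q_0P^t|\pi)+Cs=O(s)$. Lemma \ref{stall} applies along any sequence of starting configurations and gives $\Ent(Q_0P^t|\pi)=o(s)$. This entropy is non-increasing in $t$, so we may take $Q=Q_0P^{t_1}$.
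\end{proof}

\section{Fast mixing at high temperature}\label{fast}
We keep the assumptions of Section \ref{burn} and show that the chain contracts in the Frobenius norm on the set
\[
\Gc_\delta=\Big\{X:\ \|X\|^2\le\delta s,\quad\|G-p\|_\square\le\delta,\quad\frac1n\sum_j(\sigma_j-1)^2\le\delta\Big\},\qquad 0<\delta<1.
\]
This set carries almost all of the equilibrium measure:
\begin{equation}\label{good}
\pi(\Gc_\delta^c)\le e^{-\Omega(s)} .
\end{equation}
To see this, take $r\le\delta$. By Theorem \ref{freethm}, $\pi(\|G-p\|_\square>r)\le e^{-\Omega(s)}$. On the complementary event, $d\pi/d\PR\le e^{(Cr+o(1))s}$. By (\ref{Y}), the other two conditions in $\Gc_\delta$ hold when $\dist(X,\Tc_n)^2\le\delta s/2$. By (\ref{iso}) this fails with $\PR$-probability at most $e^{-\delta s/4}$. Choosing $r$ small proves (\ref{good}).

\begin{lemma}\label{contract}
There are $\delta>0$ and $\rho<1$ such that for large $n$, all $X,X'\in\Gc_\delta$ and all $i$,
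\[
\max\Big(\mathsf W_2(\mu_{X,i},\mu_{X',i})^2,\ 2\Ent(\mu_{X,i}\,|\,\mu_{X',i})\Big)\le\frac\rho n\|X-X'\|_F^2 .
\]
\end{lemma}

\begin{proof}
Delete row $i$ from $X$ and $X'$, and vertex $i$ from the two graphs. Put $\Delta=X-X'$, and write $h,\theta,\mu$ and $\tilde h,\tilde\theta,\tilde\mu$ for the objects built from $X$ and $X'$ respectively. Constants do not depend on $\delta$. With $z=Xx/\sqrt d$,
\[
\nabla h(x)=\frac1nX^\top\theta,\qquad\theta_j=w'(z_j)\Big(\alpha_1+\frac{\alpha_2}n\sum_kG_{jk}w(z_k)\Big).
\]
The entries of $\theta$ are bounded. As a function of $z$ and $G$, it satisfies
\begin{equation}\label{lip}
|\theta(z,G)-\theta(z',G')|\le C|z-z'|+Cn^{-1/2}\|G-G'\|_F .
\end{equation}
Hence $\|\nabla^2h\|\le C\|X\|^2/s\le C\delta$, and (\ref{LSI}) holds for $\mu$ and $\tilde\mu$ with $c=1-C\delta$. It therefore suffices to prove that, for $x\sim\mu$,
\begin{equation}\label{goal}
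\big(\ER|\nabla h-\nabla\tilde h|^2\big)^{1/2}\le\big(\lambda(0)+C\sqrt\delta\big)\|\Delta\|_F/\sqrt n,
\end{equation}
and then to take $\delta$ small. We split
\[
\nabla h-\nabla\tilde h=\frac1n\Delta^\top\theta+\frac1nX'^\top(\theta-\tilde\theta).
\]
Since $|\nabla h|^2\le C\delta\sqrt d$, we can use (\ref{LSI}) to couple $x$ with $y\sim\nu$ so that $\ER|x-y|^2\le C\delta\sqrt d$. In particular $\ER xx^\top\preceq C\delta\sqrt d\,I$ for large $n$.

Consider the second term. We have $\ER|\Delta x|^2/d\le C\delta\|\Delta\|_F^2/\sqrt d$ and
\[
\|G-G'\|_F^2\le\frac Cd\|XX^\top-X'X'^\top\|_F^2\le\frac{C\delta n}{\sqrt d}\|\Delta\|_F^2 .
\]
By (\ref{lip}), $\ER|\theta-\tilde\theta|^2\le C\delta\|\Delta\|_F^2/\sqrt d$. As $\|X'\|^2\le\delta n\sqrt d$, the second term has mean square at most $C\delta^2\|\Delta\|_F^2/n$.

For the first term, (\ref{LSI}) and (\ref{lip}) bound the norm of the covariance matrix of $\theta$ by $C\|X\|^2/d=o(n)$. So
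\[
\ER|\Delta^\top\theta|^2\le\|\Delta\|_F^2\big(|\ER\theta|^2+o(n)\big).
\]
Replacing $x$ by $y$ changes $z$ by at most $C\delta\sqrt n$ in $L^2$, and hence changes $\ER\theta$ by at most $C\delta\sqrt n$. Under $y$, (\ref{decor}) with $b=0$ gives
\[
\ER\theta_j=(\alpha_1+\alpha_2p^2)\bw'(0)+O\Big(|\sigma_j-1|+\Big|\frac1n\sum_kG_{jk}-p\Big|+\sqrt\delta\Big).
\]
The main term is $\lambda(0)$. By the definition of $\Gc_\delta$, the squared errors have average at most $C\delta$ over $j$. Thus $|\ER\theta|\le(\lambda(0)+C\sqrt\delta)\sqrt n$, which proves (\ref{goal}).
\end{proof}

\begin{theorem}\label{fastthm}
Let $d\to\infty$ and $d/n^2\to0$, and let $w$ be smooth and regular. If $\sup\lambda<1$, then $\tmix=\Theta(n\log n)$.
\end{theorem}

\begin{proof}
At time $\frac12n\log n$, with probability tending to $1$, some row still has its initial value. This event has $\pi$-measure zero, which gives the lower bound.

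For the upper bound, take $Q$ from Theorem \ref{burnthm} and $\delta,\rho$ from Lemma \ref{contract}. Start one chain from $Q$ and another from $\pi$. By (\ref{good}), the stationary chain leaves $\Gc_\delta$ within $n^2$ steps with probability $e^{-\Omega(s)}$. The relative entropy between the two path laws equals $\Ent(Q|\pi)=o(s)$. For any event $E$ and probability measures $\mu,\mu'$,
\[
\mu(E)\log\frac1{\mu'(E)}\le\Ent(\mu|\mu')+\log2 .
\]
So the chain started from $Q$ also stays in $\Gc_\delta$ for $n^2$ steps with probability $1-o(1)$.

Update the same vertex in both chains, using an optimal $\mathsf W_2$ coupling. Let $\Delta_t$ be the difference of the two configurations, and let $E_t$ be the event that both have stayed in $\Gc_\delta$ up to time $t$. The selected row of $\Delta_t$ is replaced, so Lemma \ref{contract} gives
\[
\ER\big[\|\Delta_{t+1}\|_F^2;E_{t+1}\big]\le\Big(1-\frac{1-\rho}n\Big)\ER\big[\|\Delta_t\|_F^2;E_t\big].
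\]
On $E_0$ we have $\|\Delta_0\|_F^2\le4ns\le4n^3$. After $O(n\log n)$ steps, therefore, $\|\Delta_t\|_F\le n^{-2}$ with probability $1-o(1)$.

For the next $t_1$ steps use a maximal coupling instead. A successful step sets the selected row of $\Delta$ to zero and so does not increase $\|\Delta\|_F$. While both chains are in $\Gc_\delta$ and all steps have succeeded, the next one fails with probability at most $n^{-2}$, by Lemma \ref{contract} and Pinsker's inequality. Every vertex is selected during these steps with probability $1-o(1)$. The two chains then coincide with probability $1-o(1)$.
\end{proof}

\section{Slow mixing at low temperature}\label{slow}
The results of this section do not require smoothness, so they apply to the threshold link with $\tau\le0$. The first uses a bottleneck, as in \cite{DEY}, with $T(G)$ in place of the magnetization.

\begin{theorem}\label{slowthm}
Let $d\to\infty$ and $d/n^2\to0$, and let $w$ be regular. If $\lambda(0)<1<\sup\lambda$, then $\tmix=e^{\Theta(n\sqrt d)}$.
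\end{theorem}

\begin{proof}
Choose $k_2$ with $\lambda(k_2)>1$, and let $k_1$ minimize $\varphi$ on $[0,k_2]$. By (\ref{phi}), $0<k_1<k_2$, and $\Gamma=\min(\varphi(0),\varphi(k_2))-\varphi(k_1)$ is positive. Let $S=\{X:T(G)\le T(\bw(k_1))\}$. The lower bound in Theorem \ref{sub}, applied near the constants $p$ and $\bw(k_2)$, gives
\[
Z\pi(S)\ge e^{s\varphi(0)-o(s)},\qquad Z\pi(S^c)\ge e^{s\varphi(k_2)-o(s)} .
\]
One update changes $T(G)$ by at most $C/n$. So the stationary probability $\mathcal F$ of a step from $S$ to $S^c$ is at most $\pi(|T(G)-T(\bw(k_1))|\le C/n)$. By Corollary \ref{tail}, $Z\mathcal F\le e^{s\varphi(k_1)+o(s)}$. The bottleneck inequality \cite{LPW}, whose proof holds on any state space, gives
\[
\tmix\ge\frac{\min(\pi(S),\pi(S^c))}{4\mathcal F}\ge e^{\Gamma s-o(s)}.
\]
Conversely, the first $n$ steps select distinct vertices with probability at least $e^{-n}$. By (\ref{field}), each new row has density at least $e^{-C\sqrt d}$ with respect to $\nu$. Hence $P^n(X,\cdot)\ge e^{-Cs}\pi$ for every $X$, and $\tmix\le e^{O(s)}$.
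\end{proof}

In the ordered phase the obstruction is different. The measure $\pi$ is invariant under rotations of $\RR^d$, but a typical configuration singles out a direction, and this direction moves slowly.

\begin{theorem}\label{orderthm}
Let $d\to\infty$ and $d/n^2\to0$, and let $w$ be non-decreasing. If $\lambda(0)>1$, then $\tmix=\Omega(n^2/\sqrt d)$.
\end{theorem}

\begin{proof}
Since $\varphi'(0)>0$, the maximizers of $\varphi$ form a compact subset of $(0,\infty)$. Let $k_0$ be the smallest. As $d\pi/d\PR\le e^{Cs}$, (\ref{iso}) provides $L$ such that, for any $\eta>0$ and with $\pi$-probability $1-o(1)$, we can write $X=Y+d^{1/4}U$ with $Y\in\Tc_n$ and $\|u\|_2^2\le L$. By Lemma \ref{typical} and Theorem \ref{freethm}, $\bw(K_u)$ is then within $2\eta$ of a constant $\bw(k)$ with $k$ a maximizer of $\varphi$, again with probability $1-o(1)$.

For small $\eta$ this forces $|\int u|^2=\int K_u\ge k_0/2$. Otherwise Lemma \ref{compact}(2) would give a limiting kernel $K$ with $\int K\le k_0/2$ and $\bw(K)=\bw(k)$ a.e.\ for some $k\ge k_0$. This is impossible because $\bw$ is injective.

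Let $V=\sum_iX_i$. By (\ref{Y}), $|\sum_iY_i|^2\le n\|Y\|^2=o(n^2\sqrt d)$. Hence $\ER_\pi|V|^2\ge cn^2\sqrt d$, while $\ER_\pi V=0$ by symmetry. Each row has density at most $e^{C\sqrt d}$ with respect to $\nu$, so $\ER_\pi|X_i|^2\le Cd$. One stationary step thus changes $V$ by at most $Cd$ in mean square. Using the coordinates of $V$ as test functions, we see that the spectral gap of $P$ is at most $C\sqrt d/n^2$.

Finally, $P^{\tmix}$ at least halves the supremum norm of every bounded function of mean zero. By reversibility, the spectral measure of such a function is supported in $|x|\le2^{-1/\tmix}$. These functions are dense in the mean-zero subspace of $L^2(\pi)$, so the gap is at least $1-2^{-1/\tmix}$. The two bounds on the gap give the result.
\end{proof}

\section{Generalizations and future work}
Theorems \ref{sub} and \ref{crit} give a variational formula for the free energy of any continuous graph statistic, including those with negative parameters. The solution in Theorem \ref{freethm} extends with the same proof to any non-negative combination of subgraph densities. With negative parameters the maximizers need not be constant. For example, when $\gamma=0$ and $w$ is non-decreasing, every constant graphon below $p$ has infinite rate, so a macroscopic deficit of edges must come with structure in the graph.

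Several questions about the dynamics remain open. Lemma \ref{contract} uses two derivatives of the link, and we have not proved fast mixing for the sharp threshold. In the ordered phase we have only a lower bound, and it concerns the attributes rather than the graph, which is blind to rotations. When $\lambda-1$ changes sign just once, we conjecture that the mixing time has order $n\log n+n^2d^{-1/2}\log d$. We have also not treated the two boundary curves, the dynamics for $\gamma>0$, or fast mixing for edge densities below $1/2$. Lastly, our large deviation arguments rely on Gaussian isoperimetry and the Wishart density. It would be interesting to know for which other attribute laws, and in particular for which binary ones, the same rate functions appear.

\end{document}
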